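# Directional Adaptation in Vector-Valued Kernel Regression: Sharp Sobolev Norm Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimate of a Hilbert space-valued regression function also estimates each of its projections, and these may be much smoother than the function itself. We ask whether one estimate can learn every projection at the rate set by that projection's own smoothness. Suppose that the regression function lies in the vector-valued interpolation space of order $\beta$, the kernel eigenvalues decay like $i^{-1/p}$, and the output space is infinite-dimensional. In $L_2$, the answer is yes up to smoothness $\beta+p$, and no beyond it, for any algorithm. For Sobolev spaces on a $d$-dimensional domain, exactly $d/2$ additional derivatives can be exploited. We determine the price of this adaptation for all output dimensions, projection ranks and interpolation norms, up to constants outside two borderline cases. We also characterise the bounded sets of smoothness levels at which one estimator can be simultaneously optimal.

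## 1. Introduction

Let $(X,Y)$ have law $P$ on $E_X\times\mathcal Y$, where $\mathcal Y$ is a separable Hilbert space of dimension $D\le\infty$. The regression function $F_*(x)=\mathbb E[Y\mid X=x]$ is commonly estimated by regularized least squares (RLS) in a vector-valued reproducing kernel Hilbert space $\mathcal G$:

$$\hat F_\lambda=\operatorname*{argmin}_{F\in\mathcal G}\ \frac1n\sum_{t=1}^n\|y_t-F(x_t)\|^2+\lambda\|F\|_{\mathcal G}^2.\tag{1}$$

Li, Meunier, Mollenhauer and Gretton (2024) measure smoothness on a scale of interpolation spaces $[\mathcal G]^\beta$. For $F_*\in[\mathcal G]^\beta$ they show that the squared $\gamma$-norm error of (1) has the minimax order

$$\varepsilon_n(\beta):=n^{-(\beta-\gamma)/(\beta+p)},$$

whatever the value of $D$. Their lower bound uses the fact that an estimator $\hat F$ yields a scalar estimator $\langle\hat F,a\rangle$ of the projection $\langle F_*,a\rangle$. One unit vector $a$ suffices for that argument.

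We consider all these scalar estimators together. A projection may have smoothness $b>\beta$, for instance because rough parts of different coordinates cancel. It could then be learned at the faster rate $\varepsilon_n(b)$.

> Is there one $\mathcal Y$-valued estimator whose projections all converge at the rates given by their own smoothness?

One can tune $\lambda$ separately for each $a$. The resulting estimates are not linear in $a$, so they are not the projections of any single function. The question is what this consistency requirement costs.

**Relevant applications.** For a conditional mean embedding, the projections are the functions $x\mapsto\mathbb E[g(Z)\mid X=x]$. The embedding is fitted once and then used for many test functions $g$. In functional response regression, the projections are linear summaries of a predicted curve, often chosen after fitting.

**Related work.** The bounds of Li et al. (2022, 2024) and Meunier et al. (2024) involve a single smoothness index. Matsuda (2022) obtains adaptation for all linear combinations in a Gaussian sequence model of fixed finite dimension, under $L_2$ loss. We show that this is impossible in our model when $D=\infty$, and already when $D=2$ if $\gamma>0$. Section 7 gives a fuller comparison.

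**Contributions of this work.**

- ***An adaptive estimator.*** A correction of the RLS path keeps the global minimax rate. It learns each projection at its own rate, plus an explicit term $\psi_n$ (Theorem 1). Misspecified and unbounded regression functions are allowed.
- ***A matching lower bound.*** Every globally optimal estimator pays $\psi_n$, even for projections of $F_*$ that vanish identically (Theorem 2). Table 1 lists the resulting thresholds.
- ***Adaptation sets.*** Without requiring global optimality, two levels $b_1<b_2$ are compatible in $L_2$ exactly when $b_1(b_2-\beta)\le p(\beta+p)$. Pairwise compatibility suffices for any bounded set of levels (Theorem 3).
- ***A fixed hard problem.*** The obstruction persists for a distribution and a direction that do not depend on $n$ (Theorem 4).

| Output space | Projections | Threshold in $L_2$ | Threshold in the $\gamma$-norm, $\gamma>0$ |
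|---|---|---|---|
| fixed $2\le D<\infty$ | any rank | none | $\beta+p\,\frac{\beta+p}{\gamma}$ |
| $D=\infty$ | fixed finite rank | $\beta+p$ | $\beta+p\min\{1,\frac{\beta+p}{2\gamma+p}\}$ |
| $D=\infty$ | any rank | $\beta$ | $\beta$ |

*Table 1: The largest smoothness $b^*$ that a globally optimal estimator can exploit in all projections.*

**Organisation of this paper.** Section 2 fixes notation and Section 3 constructs the estimator. Sections 4 and 5 state the upper and lower bounds. Section 6 treats Sobolev spaces, and Section 7 discusses earlier work. Proofs are in the appendices.

## 2. Mathematical Preliminaries

Let $\pi$ be the law of $X$. Let $k_X$ be a bounded measurable kernel with separable RKHS $\mathcal H$ and feature map $\phi$. The space $\mathcal G$ has kernel $k_X\,\mathrm{Id}_{\mathcal Y}$. We identify $F\in\mathcal G$ with the Hilbert–Schmidt operator $\mathcal H\to\mathcal Y$ for which $F(x)=F\phi(x)$.

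Put $C=\mathbb E[\phi(X)\otimes\phi(X)]$ and let $\hat C$ be its empirical version. Writing $C_\lambda=C+\lambda$ and $\hat C_\lambda=\hat C+\lambda$, we have

$$\hat F_\lambda=\Big(\frac1n\sum_t y_t\otimes\phi(x_t)\Big)\hat C_\lambda^{-1}.$$

**Interpolation spaces.** Let $\mu_1\ge\mu_2\ge\dots>0$ be the nonzero eigenvalues of the integral operator of $k_X$, with $L_2(\pi)$-orthonormal eigenfunctions $e_i$. The space $[\mathcal G]^b$ consists of the functions $F=\sum_i\theta_ie_i$, with coefficients $\theta_i\in\mathcal Y$, for which

$$\|F\|_b^2:=\sum_i\mu_i^{-b}\|\theta_i\|^2<\infty.$$

We use the same notation for scalar functions, and $\|\cdot\|_0$ is the $L_2$ norm. For $F\in\mathcal G$ and $0\le\gamma\le1$, the inequality $\mu^{1-\gamma}\lambda^\gamma\le\mu+\lambda$ gives

$$\|F\|_\gamma\le\lambda^{-\gamma/2}\|FC_\lambda^{1/2}\|_{\rm HS}.\tag{2}$$

**Clipping.** For an operator with singular value decomposition $V=\sum_is_i\,u_i\otimes v_i$, put

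$$\operatorname{clip}_c(V)=\sum_i\min(s_i,c)\,u_i\otimes v_i.$$

## 3. Approximation of the Projections of $F_*$

An estimator is a measurable map from $2n$ independent observations to $L_2(\pi;\mathcal Y)$. For an operator $0\preceq T\preceq\mathrm{Id}$ on $\mathcal Y$, define

$$\mathcal R(\hat F,P,T)=\mathbb E\,\|T^{1/2}(\hat F-F_*)\|_\gamma^2.$$

The choice $T=\mathrm{Id}$ gives the global risk. The choice $T=a\otimes a$ gives the risk of the projection on a unit vector $a$.

Our estimator uses an integer $q\ge\beta/2$ and the value $\underline\lambda=n^{-1/(\beta+p)}$, which is the usual choice of $\lambda$ in (1). Split the sample into two halves, and mark quantities from the second half with a prime.

**The ridge path.** Let $\lambda_j=2^{-j}$ for $0\le j\le J:=\lfloor\log_2(1/\underline\lambda)\rfloor$, and put

$$\hat S_j=\sum_{l=1}^q(-1)^{l-1}\binom ql\hat F_{l\lambda_j}.\tag{3}$$

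For $q=1$ this is RLS. Larger $q$ gives a form of iterated Tikhonov regularization, which moves the usual saturation point from $2$ to $2q$ (Engl et al., 1996). For $j\ge1$, set

$$W_j=\hat C_{\lambda_j}^{1/2},\qquad Z_j=(\hat S_j-\hat S_{j-1})W_j,\qquad Z_j'=(\hat S_j'-\hat S_{j-1}')W_j.$$

Both increments use the operator $W_j$ from the first half.

**The correction.** Let $Z$ have nonzero singular values $s_1\ge s_2\ge\cdots$ and right singular vectors $v_i$, chosen measurably. For $k=1,2,4,\dots$ up to the rank of $Z$, let $\Pi_k$ project onto the span of those $v_i$ with $k\le i<2k$. Define

$$\Gamma(Z,Z')=\sum_k\operatorname{clip}_{s_k}(Z'\Pi_k).$$

**Definition 1.** The *cross-clipped estimator* is

$$\widetilde F=\hat S_0'+\sum_{j=1}^J\Gamma(Z_j,Z_j')\,W_j^{-1}.$$

The first half supplies subspaces and clipping levels, and the second half supplies the values. Everything can be computed from the input and output Gram matrices. The construction does not use $\pi$, $\gamma$, the noise level, or any information about the projections.

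## 4. Upper Learning Rates

We use the assumptions of Li et al. (2024), with $0<p\le\alpha\le1$.

- **(EVD)** $\mu_i\le c_1i^{-1/p}$ for all $i$.
- **(EMB)** $\sum_i\mu_i^\alpha e_i(x)^2\le A^2$ for $\pi$-almost all $x$.
- **(SRC)** $\|F_*\|_\beta\le B$.
- **(MOM)** $\mathbb E[\|Y-F_*(X)\|^u\mid X]\le\frac12u!\,\sigma^2R^{u-2}$ for all $u\ge2$.

Fix $B,\sigma,R>0$. Let $\mathcal P$ be the class of distributions with marginal $\pi$ that satisfy (SRC) and (MOM). Throughout, $0\le\gamma\le1$ and $\gamma<\beta$. Implicit constants may depend on $k_X$, $\pi$ and the fixed parameters. They never depend on $n$, $D$, $P\in\mathcal P$, $T$, or the number $r$ below.

For $1\le r\le\infty$, define

$$\kappa(\lambda)=\min\Big\{\lambda^{-p},\ \sqrt{nr\lambda^\beta},\ D\Big\},\qquad \psi_n(r,D)=\max_{\underline\lambda\le\lambda\le1}\frac{\kappa(\lambda)}{n\lambda^\gamma}.\tag{4}$$

Let $\ell_n=\log^2n$ if $\gamma=\beta/2$, or if $\gamma=0$ and $D<\infty$. Otherwise let $\ell_n=1$.

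**Theorem 1 (Upper learning rates).** *Assume (EVD), (EMB) and $\beta+p>\alpha$. For all sufficiently large $n$ and all $P\in\mathcal P$:*

1. *$\mathcal R(\widetilde F,P,\mathrm{Id})\lesssim\varepsilon_n(\beta)$.*
2. *If $\beta\le b\le2q$, $\ 0\preceq T\preceq\mathrm{Id}$, $\ \operatorname{tr}T\le r$ and $\|T^{1/2}F_*\|_b\le B$, then*
$$\mathcal R(\widetilde F,P,T)\lesssim\varepsilon_n(b)+\ell_n\,\psi_n(r,D).$$

*If $\beta\ge\alpha$, the second bound also holds with the supremum over these $T$ inside the expectation.*

The last statement covers projections chosen after seeing the data. The term $\varepsilon_n(b)$ is necessary even for a known direction, by the scalar lower bound (Zhang et al., 2024, Theorem 2). The condition $\beta+p>\alpha$ is the one under which Li et al. (2024) prove that RLS is optimal.

**Remark 1 (Evaluating the price).** Let $D=\infty$ and $r\le n^{p/(\beta+p)}$. The first two terms in $\kappa$ meet at $\lambda=(nr)^{-1/(\beta+2p)}$, so

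$$\psi_n(r,\infty)=\begin{cases}n^{-1}(nr)^{(p+\gamma)/(\beta+2p)},&\gamma\le\beta/2,\\[2pt] n^{-1}\sqrt r\;n^{(\gamma+p/2)/(\beta+p)},&\gamma\ge\beta/2.\end{cases}$$

In particular, $\psi_n(1,\infty)=\varepsilon_n(\beta+p)$ when $\gamma\le\beta/2$. For larger $r$ we have $\psi_n(r,\infty)=\varepsilon_n(\beta)$. For fixed finite $D$, the price has order $n^{-1+\gamma/(\beta+p)}$.

## 5. Lower Bound

The lower bounds require two-sided eigenvalue decay, but not (EMB).

- **(EVD+)** $c_2i^{-1/p}\le\mu_i\le c_1i^{-1/p}$ for all $i\ge1$.

They apply to all estimators, including those that know $\pi$.

**Theorem 2 (Lower learning rates).** *Assume (EVD+) and $D\ge2$, and let $r\in\mathbb N\cup\{\infty\}$. For every $K>0$ there is $c>0$ such that the following holds for all sufficiently large $n$. If*

$$\sup_{P\in\mathcal P}\mathcal R(\hat F,P,\mathrm{Id})\le K\varepsilon_n(\beta),$$

*then there are $P\in\mathcal P$ and an orthogonal projection $T$ of rank at most $r$ with*

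$$TF_*=0\qquad\text{and}\qquad\mathcal R(\hat F,P,T)\ge c\,\psi_n(r,D).$$

The value $\beta+p$ arises as follows. The Hilbert–Schmidt structure of $[\mathcal G]^\beta$ allows $m$ orthogonal coordinate functions at frequency about $m$, each with squared norm of order $m^{-\beta/p}/m=m^{-(\beta+p)/p}$. A globally accurate estimator must reproduce them. Now add a noisy coordinate whose mean is an unknown linear combination of these functions. In some direction the signal cancels exactly. To be small in that direction, the estimator must learn the combination, which is as hard as scalar regression at smoothness $\beta+p$.

Call $b\ge\beta$ *attainable at rank $r$* if some sequence of estimators has, uniformly over $\mathcal P$, both of the following:

- global risk $O(\varepsilon_n(\beta))$;
- risk $O(\varepsilon_n(b))$, uniformly over orthogonal projections $T$ of rank at most $r$ with $\|TF_*\|_b\le B$.

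**Corollary 1 (Adaptation thresholds).** *Assume (EVD+), (EMB) and $\beta+p>\alpha$, and let $b^*$ be as in Table 1. Every $b\in[\beta,b^*)$ is attainable, and no $b>b^*$ is. A finite endpoint $b^*$ is attainable if $\gamma\ne\beta/2$.*

Indeed, Remark 1 gives $\psi_n\asymp\varepsilon_n(b^*)$ when $b^*$ is finite, and $\psi_n\asymp1/n$ otherwise. Unlike Tikhonov saturation, this limit cannot be removed by changing the algorithm.

### 5.1 Adaptation without global optimality

One may care only about projections. Let $\gamma=0$ and $D=\infty$. Call $S\subset[\beta,\infty)$ an *adaptation set* if one sequence of estimators satisfies, for every $b\in S$,

$$\sup\big\{\mathcal R(\hat F,P,a\otimes a):\ P\in\mathcal P,\ \|a\|=1,\ \|\langle F_*,a\rangle\|_b\le B\big\}=O(\varepsilon_n(b)).$$

**Theorem 3 (Adaptation sets).** *Assume (EVD+), (EMB) and $\beta+p>\alpha$. A bounded set $S\subset[\beta,\infty)$ is an adaptation set if and only if*

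$$b_1(b_2-\beta)\le p(\beta+p)\qquad\text{for all }b_1<b_2\text{ in }S.\tag{5}$$

Thus $[\beta,\beta+p]$ is a maximal adaptation set. No estimator is optimal at two distinct levels in $[\beta+p,\infty)$, however close they are.

### 5.2 A fixed distribution

**Theorem 4 (Individual lower rate).** *Assume (EVD+), $\gamma=0$ and $D=\infty$. For every sequence of estimators $\hat F_n$ there are one $P\in\mathcal P$ and one unit vector $a$ with $\langle F_*,a\rangle=0$ for which at least one of the following fails:*

$$\mathcal R(\hat F_n,P,\mathrm{Id})=O(\varepsilon_n(\beta)),\qquad \mathcal R(\hat F_n,P,a\otimes a)=o\big(\varepsilon_n(\beta+p)/\log^4n\big).$$

## 6. Example: Vector-valued Sobolev Space

Let $E_X\subset\mathbb R^d$ be a bounded domain with smooth boundary. Let $\pi$ have a density bounded above and away from zero, and let $\mathcal H=W^{\nu,2}(E_X)$ with $\nu>d/2$.

Then (EVD+) holds with $p=d/(2\nu)$, and (EMB) holds for every $\alpha\in(p,1]$. Moreover, $[\mathcal G]^{s/\nu}=W^{s,2}(E_X;\mathcal Y)$ with equivalent norms for $0\le s\le\nu$ (Fischer and Steinwart, 2020, Section 4; Li et al., 2024, Section 6). Taking $\nu$ large in Corollary 1 gives a statement that no longer involves a kernel.

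**Corollary 2 (Sobolev threshold).** *Let $D=\infty$, $0\le t<s/2$ and $s'\ge s$. Consider regression functions in a ball of $W^{s,2}(E_X;\mathcal Y)$ under (MOM), with squared $W^{t,2}$ loss. An estimator can have both*

- *global risk $O(n^{-(s-t)/(s+d/2)})$, and*
- *risk $O(n^{-(s'-t)/(s'+d/2)})$ for all unit-vector projections in a ball of $W^{s',2}(E_X)$,*

*if and only if $s'\le s+d/2$. One estimator achieves this for all such $s'$ at once.*

For $s/2<t<s$, the threshold drops to $s+\frac d2\cdot\frac{2s+d}{4t+d}$.

## 7. Related Work

The closest result is due to Matsuda (2022), building on Efron and Morris (1972) and Matsuda and Strawderman (2022). He proves that a blockwise Efron–Morris estimator adapts to all quadratic losses, with exact Pinsker constants. His model is a Gaussian sequence model with identity noise covariance and fixed dimension, and his oracle inequality needs blocks longer than the dimension. The idea of modifying singular values scale by scale comes from this line of work. We obtain rates rather than constants, but allow any dimension, random design, unknown heteroscedastic noise and stronger norms. The finite thresholds of Table 1 have no counterpart there.

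Meunier et al. (2024) extend the rates of Li et al. (2024) to spectral algorithms, which treat all output directions alike. Brogat-Motte et al. (2022) use output regularity to improve the global risk. Caponnetto and Yao (2010) adapt to the smoothness of a single target by cross-validation. Lemma 1 below uses the integral operator technique as developed by Fischer and Steinwart (2020) and Li et al. (2024).

Lower bounds that assume one guarantee and limit another go back to Lepski (1990) and Brown and Low (1996). A bounded range of adaptation also occurs, for a different reason, for confidence balls (Robins and van der Vaart, 2006). The aim of serving many losses with one predictor appears in Chernov and Vovk (2009) and Gopalan et al. (2022).

Our results have three limitations. The factor $\ell_n$ leaves a logarithmic gap in two borderline cases. The estimator needs $\beta+p$, as optimally tuned RLS does. Finally, the lower bounds concern the full class $\mathcal P$ and use Gaussian noise, so they do not determine the threshold for embeddings with a prescribed output kernel.

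## References

- L. Brogat-Motte, A. Rudi, C. Brouard, J. Rousu and F. d'Alché-Buc (2022). Vector-valued least-squares regression under output regularity assumptions. arXiv:2211.08958.
- L. Brown and M. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.
- A. Caponnetto and Y. Yao (2010). Cross-validation based adaptation for regularization operators in learning theory. *Anal. Appl.* 8.
- A. Chernov and V. Vovk (2009). Prediction with expert evaluators' advice. *ALT*.
- K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- B. Efron and C. Morris (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika* 59.
- H. Engl, M. Hanke and A. Neubauer (1996). *Regularization of Inverse Problems*. Kluwer.
- S. Fischer and I. Steinwart (2020). Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21.
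- P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder (2022). Omnipredictors. *ITCS*.
- O. Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Z. Li, D. Meunier, M. Mollenhauer and A. Gretton (2022). Optimal rates for regularized conditional mean embedding learning. arXiv:2208.01711.
- Z. Li, D. Meunier, M. Mollenhauer and A. Gretton (2024). Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. *JMLR* 25. arXiv:2312.07186.
- T. Matsuda (2022). Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.
- T. Matsuda and W. Strawderman (2022). Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika* 109.
- D. Meunier, Z. Shen, M. Mollenhauer, A. Gretton and Z. Li (2024). Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778.
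- J. Robins and A. van der Vaart (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.
- H. Zhang, Y. Li and Q. Lin (2024). On the optimality of misspecified spectral algorithms. *JMLR* 25. arXiv:2303.14942.

# Appendices

Appendices A to D prove Theorems 1 to 4, in that order.

## A. Proof of Theorem 1

**Structure of the proof.** We compare $\widetilde F$ with the point of the ridge path that is best for the given projection. At coarser scales, the correction changes the path by no more than its sampling error. At finer scales, the projection contains little signal, and the correction limits how much noise enters it.

### A.1 Bounds along the ridge path

We use three known facts (Fischer and Steinwart, 2020, Lemmas 11, 13 and 17).

- Under (EVD), $\mathcal N(\lambda):=\operatorname{tr}(CC_\lambda^{-1})\lesssim\lambda^{-p}$.
- Under (EMB), $\|C_\lambda^{-1/2}\phi(X)\|^2\le A^2\lambda^{-\alpha}$ almost surely.
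- Under (EMB), let $\tau\ge1$ and $n\ge8A^2\tau\lambda^{-\alpha}\log\big(2e\mathcal N(\lambda)(1+\lambda/\mu_1)\big)$. Then $\|C_\lambda^{-1/2}(\hat C-C)C_\lambda^{-1/2}\|_{\rm op}\le2/3$ with probability at least $1-2e^{-\tau}$.

Let $\mathcal E$ be the event, depending only on the covariates, that both halves satisfy

$$\tfrac13C_\lambda\preceq\hat C_\lambda\preceq\tfrac53C_\lambda\qquad\text{for all }\lambda\ge\lambda_J.$$

These inequalities hold for all $\lambda\ge\lambda_J$ once they hold at $\lambda_J$. Since $\alpha<\beta+p$, the third fact gives $\mathbb P(\mathcal E^c)\le4\exp(-n^c)$ for some $c>0$ and large $n$.

The event $\mathcal E^c$ is negligible. Indeed, (1) gives $\|\hat F_\lambda'\|_{\mathcal G}^2\le(n\lambda)^{-1}\sum_t\|y_t'\|^2$. Also $\|\Gamma(Z,Z')\|_{\rm HS}\le\|Z'\|_{\rm HS}$ and $\|W_j\|_{\rm op}\|W_j^{-1}\|_{\rm op}\lesssim\lambda_j^{-1/2}$. Hence $\|\widetilde F\|_\gamma^2$ is at most a fixed power of $n$ times $\sum_t\|y_t'\|^2$.

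Under (EMB), $[\mathcal G]^\beta$ embeds in $L_u(\pi;\mathcal Y)$ for some $u>2$, with norm independent of $\mathcal Y$ (Li et al., 2024, Theorem 4 and its proof). With (MOM), this bounds $\mathbb E\|Y\|^u$. By Hölder's inequality, $\mathcal E^c$ contributes $O(1/n)$ to the global risk, and hence to every risk considered.

Write $\mathbb E_0[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1_{\mathcal E}]$ and $|F|_j=\|FC_{\lambda_j}^{1/2}\|_{\rm HS}$. Note that $|F|_j\le|F|_{j-1}$. On $\mathcal E$ we have $|F|_j\asymp\|FW_j\|_{\rm HS}$, so (2) gives

$$\|VW_j^{-1}\|_\gamma\lesssim\lambda_j^{-\gamma/2}\|V\|_{\rm HS}.\tag{6}$$

**Lemma 1.** *Let $U$ be an operator on $\mathcal Y$ with $\|U\|_{\rm op}\le1$ and $\|UF_*\|_b\le B$, where $\beta\le b\le2q$. Then (a) holds for $0\le j\le J$, and (b), (c) hold for $1\le j\le J$.*

*(a)* $\mathbb E_0\|U(\hat S_j'-F_*)\|_\gamma^2\lesssim\lambda_j^{b-\gamma}+\lambda_j^{-p-\gamma}/n$.

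*(b)* $\mathbb E_0\|Z_j-Z_j'\|_{\rm HS}^2\lesssim\lambda_j^{-p}/n$ *and* $\mathbb E_0\|Z_j\|_{\rm HS}^2\lesssim\lambda_j^\beta$.

*(c) There is a decomposition $Z_j'=M_j+\Xi_j$, not depending on $U$, with*

$$\mathbb E_0\|UM_j\|_{\rm HS}^2\lesssim\lambda_j^b+\frac1n,\qquad \mathbb E_0\|\Xi_j\|_{\rm HS}^2\lesssim\frac{\lambda_j^{-p}}n,\qquad \mathbb E_0\|\Xi_j\Pi\|_{\rm HS}^2\lesssim\frac kn.$$

*Here $\Pi$ is any orthogonal projection of rank at most $k$ determined by the first half of the sample.*

*Proof.* Let $F_\lambda=\mathbb E[Y\otimes\phi(X)]C_\lambda^{-1}$. If $F_*$ has coefficients $\theta_i$, then $F_\lambda$ has coefficients $\mu_i\theta_i/(\mu_i+\lambda)$. We have

$$\hat F_\lambda=F_\lambda+\zeta_\lambda\hat C_\lambda^{-1}+\xi\hat C_\lambda^{-1},$$

where

$$\zeta_\lambda=\frac1n\sum_t(F_*-F_\lambda)(x_t)\otimes\phi(x_t)-\lambda F_\lambda,\qquad \xi=\frac1n\sum_t\big(y_t-F_*(x_t)\big)\otimes\phi(x_t).$$

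Both are averages of independent centred terms. Taking the combination (3) of the three parts gives $\hat S_j=S_j+G_j+N_j$.

*The population part.* By partial fractions, $F_*-S_j$ has coefficients $\varrho(\mu_i/\lambda_j)\theta_i$, where $\varrho(u)=\prod_{l=1}^ql/(u+l)$. We have

$$\varrho(u)\lesssim\min(1,u^{-q}),\qquad|\varrho(u/2)-\varrho(u)|\lesssim\min(u,u^{-q}).$$

So $\varrho(u)^2u^{b-\gamma}$ and $(\varrho(u/2)-\varrho(u))^2(1+1/u)u^b$ are bounded on $(0,\infty)$. Summing over the coefficients gives

$$\|U(S_j-F_*)\|_\gamma^2\lesssim\lambda_j^{b-\gamma},\qquad|U(S_j-S_{j-1})|_j^2\lesssim\lambda_j^b.\tag{7}$$

The same calculation with $q=1$ gives $\|U(F_*-F_\lambda)\|_0^2\lesssim\lambda^{\min(b,2)}$.

*The random parts.* On $\mathcal E$, for $\lambda\ge\lambda_j$, we have $|V\hat C_\lambda^{-1}|_j\le3\|VC_\lambda^{-1/2}\|_{\rm HS}$. By independence,

$$\mathbb E\|U\zeta_\lambda C_\lambda^{-1/2}\|_{\rm HS}^2\le\frac{A^2\lambda^{-\alpha}}n\|U(F_*-F_\lambda)\|_0^2,\qquad \mathbb E\|\xi C_\lambda^{-1/2}\|_{\rm HS}^2\le\frac{\sigma^2\mathcal N(\lambda)}n.$$

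Therefore

$$\mathbb E_0|UG_j|_j^2\lesssim\frac{\lambda_j^{\min(b,2)-\alpha}}n\le\lambda_j^b+\frac1n,\qquad \mathbb E_0|N_j|_j^2\lesssim\frac{\lambda_j^{-p}}n.\tag{8}$$

Here we used $\lambda_j^{-\alpha}\le n$ if $b\le2$, and $\lambda_j^{2-\alpha}\le1$ otherwise. Taking $U=\mathrm{Id}$ and $b=\beta$ also gives $\mathbb E_0|G_j|_j^2\lesssim\lambda_j^{-p}/n$, because $\beta+p>\alpha$.

Parts (a) and (b) follow from these bounds, (2), (7) and $\lambda_j^{-p}/n\le\lambda_j^\beta$. For (c), take $\Xi_j=(N_j'-N_{j-1}')W_j$. Its first two bounds follow from (7) and (8).

For the third bound, condition on the first half and on the covariates of the second. On $\mathcal E$, for $\lambda\ge\lambda_j$, the conditional expectation of $\|\xi'(\hat C_\lambda')^{-1}W_j\Pi\|_{\rm HS}^2$ is at most

$$\frac{\sigma^2}n\operatorname{tr}\big(\Pi W_j(\hat C_\lambda')^{-1}\hat C'(\hat C_\lambda')^{-1}W_j\Pi\big)\le\frac{\sigma^2k}n\|W_j(\hat C_\lambda')^{-1}W_j\|_{\rm op}\le\frac{5\sigma^2k}n.$$

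The operator $\Xi_j\Pi$ is a fixed linear combination of $2q$ such terms. ∎

### A.2 Properties of the correction

**Lemma 2.** *Let $Z,Z'$ have finite rank. Then:*

*(a)* $\|\Gamma(Z,Z')-Z'\|_{\rm HS}\le\|Z-Z'\|_{\rm HS}$.

*(b) If $Z'=M+\Xi$, $\|U\|_{\rm op}\le1$ and $\|U\|_{\rm HS}^2\le r$, then*

$$\|U\Gamma(Z,Z')\|_{\rm HS}^2\le2\|UM\|_{\rm HS}^2+\sum_k\min\Big\{2\|\Xi\Pi_k\|_{\rm HS}^2,\ \frac{r\|Z\|_{\rm HS}^2}k\Big\}.$$

*Proof.* Let $V=\sum_it_i\,u_i\otimes w_i$ be a singular value decomposition, and let $\|V'\|_{\rm op}\le c$. Then

$$\langle V-\operatorname{clip}_cV,\ V'-\operatorname{clip}_cV\rangle_{\rm HS}=\sum_i(t_i-c)_+\big(\langle u_i,V'w_i\rangle-c\big)\le0.$$

Thus $\operatorname{clip}_c$ is the Hilbert–Schmidt metric projection onto the operator norm ball of radius $c$. In particular, it is 1-Lipschitz. Also $\operatorname{clip}_cV=Vh(V^*V)$ with $0\le h\le1$, so $\|U\operatorname{clip}_cV\|_{\rm HS}\le\|UV\|_{\rm HS}$.

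The blocks defining $\Gamma$ act on orthogonal subspaces of $\mathcal H$, so their squared norms add.

(a) Since $\|Z\Pi_k\|_{\rm op}\le s_k$, the projection property gives

$$\|\operatorname{clip}_{s_k}(Z'\Pi_k)-Z'\Pi_k\|_{\rm HS}\le\|(Z-Z')\Pi_k\|_{\rm HS}.$$

On the orthogonal complement of all the blocks, both $\Gamma(Z,Z')$ and $Z$ vanish. Summing the squares proves (a).

(b) The Lipschitz property and the bound for $U\operatorname{clip}_cV$ give

$$\|U\operatorname{clip}_{s_k}(Z'\Pi_k)\|_{\rm HS}\le\|UM\Pi_k\|_{\rm HS}+\|\Xi\Pi_k\|_{\rm HS}.$$

The left side is also at most $\sqrt r\,s_k$, and $s_k^2\le\|Z\|_{\rm HS}^2/k$. Square both bounds, take the smaller, and sum over $k$. ∎

### A.3 Learning rates

Let $U=T^{1/2}$ and $i=\lfloor(\log_2n)/(b+p)\rfloor\le J$. Write $\Gamma_j=\Gamma(Z_j,Z_j')$. Then

$$\widetilde F-F_*=(\hat S_i'-F_*)+\sum_{1\le j\le i}(\Gamma_j-Z_j')W_j^{-1}+\sum_{i<j\le J}\Gamma_jW_j^{-1}.\tag{9}$$

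We apply $U$ and use Minkowski's inequality for $(\mathbb E_0\|\cdot\|_\gamma^2)^{1/2}$.

By Lemma 1(a), the first term contributes $O(\varepsilon_n(b)^{1/2})$. By (6), Lemma 2(a) and Lemma 1(b), the first sum contributes at most a constant times

$$\sum_{j\le i}(\lambda_j^{-p-\gamma}/n)^{1/2}\lesssim\varepsilon_n(b)^{1/2}.$$

If $U=\mathrm{Id}$ and $b=\beta$, then $i=J$ and the last sum is empty. This proves part 1.

For the last sum, use Lemma 2(b) with the decomposition in Lemma 1(c). The rank of $Z_j$ is at most $D$, and $\Pi_k$ has rank at most $k$. The $\mathbb E_0$-expectation of the sum of minima is therefore at most a constant times

$$\sum_{k\le D,\ k\text{ dyadic}}\min\Big\{\frac kn,\ \frac{r\lambda_j^\beta}k\Big\}\lesssim\frac1n\min\Big\{D,\sqrt{nr\lambda_j^\beta}\Big\}.$$

It is also at most $2\,\mathbb E_0\|\Xi_j\|_{\rm HS}^2\lesssim\lambda_j^{-p}/n$. Since $\kappa(\lambda_j)\ge1$, we obtain

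$$\mathbb E_0\|U\Gamma_j\|_{\rm HS}^2\lesssim\lambda_j^b+\kappa(\lambda_j)/n.$$

By (6) and $b\ge\beta>\gamma$, the last sum in (9) contributes at most a constant times

$$\lambda_i^{(b-\gamma)/2}+\sum_{j\le J}\Big(\frac{\kappa(\lambda_j)}{n\lambda_j^\gamma}\Big)^{1/2}.$$

Each summand is at most $\psi_n^{1/2}$. The indices split into at most three intervals, on which the summands are geometric with ratios $2^{(\gamma+p)/2}$, $2^{(\gamma-\beta/2)/2}$ and $2^{\gamma/2}$. The last ratio occurs only if $D<\infty$. The sum is thus $O(\psi_n^{1/2})$ unless a ratio equals one, and is always $O(\psi_n^{1/2}\log n)$. This proves part 2.

Finally, let $\beta\ge\alpha$. Then (8) gives $\mathbb E_0|G_j'|_j^2\lesssim1/n$, so we may replace $|UG_j'|_j$ by $|G_j'|_j$ throughout. After this change, $U$ enters the pathwise bounds only through $r$ and the deterministic estimates (7). The supremum over $T$ can therefore be taken before the expectation. ∎

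## B. Proof of Theorem 2

Put $\bar\sigma=\min(\sigma,R)$. For integers $1\le r\le k\le m$, write $e(x)=(e_{m+1}(x),\dots,e_{m+k}(x))^\top$.

**Lemma 3.** *Let $\rho,\tau>0$, and let $L\in\mathbb R^{r\times k}$ have independent $N(0,\tau^2/k)$ entries. For $t\le2n$, observe $x_t\sim\pi$ and*

$$z_t=\rho Le(x_t)+\bar\sigma r^{-1/2}g_t,\qquad g_t\sim N(0,I_r),$$

*where $L$, the $x_t$ and the $g_t$ are independent. For $i\le k$, let $\hat u_i\in\mathbb R^k$ and $\hat v_i\in\mathbb R^r$ be functions of the observations and of independent side information. Write $\hat u_{ii}$ for the $i$-th entry of $\hat u_i$, and put $c_0=\min(1,\bar\sigma^2/2)/4000$. Then the probability that both*

$$\sum_i(\hat u_{ii}-1)^2\le\frac k4\qquad\text{and}\qquad\rho^2\sum_i\|\hat v_i-L\hat u_i\|^2\le c_0\min\Big\{\tau^2r\rho^2,\frac kn\Big\}\tag{10}$$

*hold is at most $2/5$.*

*Proof.* Given the observations and the side information, the rows of $L$ are independent Gaussian vectors with precision matrix

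$$\Lambda=\frac k{\tau^2}I_k+\frac{r\rho^2}{\bar\sigma^2}\sum_te(x_t)e(x_t)^\top.$$

Thus $w=(\hat v_i-L\hat u_i)_{i\le k}$ is conditionally Gaussian. By two applications of Cauchy–Schwarz, the trace of its covariance satisfies

$$v=r\sum_i\hat u_i^\top\Lambda^{-1}\hat u_i\ge r\sum_i\frac{\hat u_{ii}^2}{\Lambda_{ii}}\ge\frac{r\,(\sum_i|\hat u_{ii}|)^2}{\operatorname{tr}\Lambda}.$$

The first inequality in (10) implies $\sum_i|\hat u_{ii}|\ge k/2$. By Markov's inequality, outside an event of probability at most $1/5$,

$$\operatorname{tr}\Lambda\le5k\big(k/\tau^2+2nr\rho^2/\bar\sigma^2\big).$$

When both of these hold, $\rho^2v\ge100\,c_0\min\{\tau^2r\rho^2,k/n\}$. The second inequality in (10) then forces $\|w\|^2\le v/100$.

A Gaussian vector with arbitrary mean and covariance eigenvalues $v_l$ summing to $v$ satisfies

$$\mathbb E e^{-s\|w\|^2}\le\prod_l(1+2sv_l)^{-1/2}\le(1+2sv)^{-1/2}.$$

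With $s=50/v$, the conditional probability of $\|w\|^2\le v/100$ is at most $\sqrt{e/101}<1/5$. ∎

Now suppose $k+r\le D$. Identify $\mathbb R^k\oplus\mathbb R^r$ with a subspace of $\mathcal Y$, and let $h_1,\dots,h_k$ be the standard basis of $\mathbb R^k$. Choose

$$0<\rho^2\le B^2\mu_{2m}^\beta/(2k).\tag{11}$$

Let $P_L$ be the law of $(X,Y)$, where $X\sim\pi$, $g\sim N(0,I_r)$ is independent of $X$, and

$$Y=F_L(X)+(0,\bar\sigma r^{-1/2}g),\qquad F_L(x)=\rho\,\big(e(x),\,Le(x)\big).$$

If $\|L\|_{\rm op}\le1$, then $P_L\in\mathcal P$. Indeed, $\|F_L\|_\beta^2\le2k\rho^2\mu_{2m}^{-\beta}\le B^2$, and Jensen's inequality gives $\mathbb E\|r^{-1/2}g\|^u\le\mathbb E|g_1|^u\le u!/2$ for $u\ge2$.

Let $T_L$ be the rank-$r$ orthogonal projection onto $\{(-L^\top w,w):w\in\mathbb R^r\}$. Then $T_LF_L=0$. For $\|L\|_{\rm op}\le1$,

$$\|T_L(u,v)\|^2=\|(I+LL^\top)^{-1/2}(v-Lu)\|^2\ge\tfrac12\|v-Lu\|^2.\tag{12}$$

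**Lemma 4.** *For every estimator $\hat F$ there is $L$ with $\|L\|_{\rm op}\le1$ such that at least one of the following holds:*

$$\text{(i)}\ \ \sum_{i\le k}\mathcal R(\hat F,P_L,h_i\otimes h_i)\ge\frac{k\rho^2}{20\,\mu_m^\gamma};\qquad\text{(ii)}\ \ \mathcal R(\hat F,P_L,T_L)\gtrsim\mu_m^{-\gamma}\min\Big\{r\rho^2,\frac kn\Big\}.$$

*Proof.* Let $\rho(\hat u_i,\hat v_i)$ be the component of $\int\hat Fe_{m+i}\,d\pi$ in $\mathbb R^k\oplus\mathbb R^r$. If (i) fails for every $L$ with $\|L\|_{\rm op}\le1$, then $\mathbb E\sum_i(\hat u_{ii}-1)^2\le k/20$ under each such $P_L$.

Draw $L$ as in Lemma 3 with $\tau=1/10$. A standard Gaussian $r\times k$ matrix has expected operator norm at most $\sqrt r+\sqrt k$ (Davidson and Szarek, 2001). Hence $\mathbb P(\|L\|_{\rm op}>1)\le1/5$. By Markov's inequality, the probability that $\|L\|_{\rm op}\le1$ while the first inequality in (10) fails is also at most $1/5$.

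By Lemma 3, with probability at least $1/5$ we therefore have $\|L\|_{\rm op}\le1$ and the second inequality in (10) fails. On this event, (12) gives

$$\|T_L(\hat F-F_L)\|_\gamma^2\ge\tfrac12\mu_m^{-\gamma}\rho^2\sum_i\|\hat v_i-L\hat u_i\|^2\gtrsim\mu_m^{-\gamma}\min\{r\rho^2,k/n\}.$$

Averaging over $L$ yields (ii) for some $L$ with $\|L\|_{\rm op}\le1$. ∎

*Proof of Theorem 2.* Let $r$ now be as in the theorem, and let $\lambda$ attain the maximum in (4). For a constant $\delta\in(0,1)$ to be chosen, put

$$m=\lceil\delta\lambda^{-p}\rceil,\qquad k=\max\big\{1,\lfloor\min(m,\kappa(\lambda)/2)\rfloor\big\},\qquad r'=\min(r,k).$$

Then $k+r'\le D$ and $\delta\kappa(\lambda)\lesssim k\le\kappa(\lambda)$. Apply Lemma 4 with rank $r'$ and equality in (11).

For large $n$ we have $m\le2\delta\underline\lambda^{-p}$. Alternative (i) would then make the global risk at least a constant times

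$$m^{-(\beta-\gamma)/p}\ge(2\delta)^{-(\beta-\gamma)/p}\varepsilon_n(\beta).$$

Fix $\delta$ so small, depending on $K$, that this is impossible. Then (ii) holds.

We claim that $k^2\le nr'\lambda^\beta$. If $r'=r$, this follows from $k\le\kappa(\lambda)$. If $r'=k$, it follows from $k\le\lambda^{-p}\le n\lambda^\beta$. Since $\mu_m\asymp\mu_{2m}\asymp\lambda$, we get $r'\rho^2\gtrsim k/n$. Hence

$$\mathcal R(\hat F,P_L,T_L)\gtrsim\lambda^{-\gamma}k/n\gtrsim\psi_n(r,D).\qquad∎$$

## C. Proof of Theorem 3

The inequality in (5) is equivalent to

$$\frac{b_1}{b_1+p}\le\frac{\beta+p}{b_2+p}.\tag{13}$$

**Necessity.** Suppose (13) fails for some $b_1<b_2$ in $S$, and put $\bar b=\max(b_1,\beta+p)$. Then $\bar b/(b_2+p)<b_1/(b_1+p)$. So we can choose $\theta>1/(b_2+p)$ with $\theta\bar b<b_1/(b_1+p)$. Apply Lemma 4 with

$$r=1,\qquad k=m=\lceil n^{\theta p}\rceil,\qquad\rho^2=\tfrac12B^2\min\{\mu_{2m}^\beta/m,\ \mu_{2m}^{b_1}\}\asymp n^{-\theta\bar b}.$$

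Every projection $\langle F_L,h_i\rangle=\rho e_{m+i}$ has $b_1$-norm at most $B$. Under (i), one of them has risk at least $\rho^2/20$, and $\rho^2/\varepsilon_n(b_1)\to\infty$.

Under (ii), a vanishing projection has risk at least a constant times $\min(\rho^2,m/n)$. Both terms in this minimum are of larger order than $\varepsilon_n(b_2)$. Hence $S$ is not an adaptation set.

**Sufficiency.** Choose $2q\ge\sup S$. If $S\subset[\beta,\beta+p]$, Theorem 1 and Remark 1 apply. Otherwise $S$ contains some $b_2>\beta+p$, and (5) forces $b_2=\max S$.

Put $i=\lfloor(\log_2n)/(b_2+p)\rfloor$. For $i<j\le J$, let $Q_j$ project onto the first

$$k_j=\big\lfloor\lambda_i^{-p}(\lambda_j/\lambda_i)^{\beta/2}\big\rfloor$$

right singular vectors of $Z_j$, or onto all of them if there are fewer. Define

$$\check F=\hat S_i'+\sum_{i<j\le J}Z_j'Q_jW_j^{-1}.$$

The event $\mathcal E^c$ is negligible for $\check F$ by the argument in Section A.1.

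Let $b\in S$ and $U=a\otimes a$, where $\|a\|=1$ and $\|UF_*\|_b\le B$. With $l=\lfloor(\log_2n)/(b+p)\rfloor\ge i$,

$$\check F-F_*=(\hat S_l'-F_*)-\sum_{i<j\le l}Z_j'(I-Q_j)W_j^{-1}+\sum_{l<j\le J}Z_j'Q_jW_j^{-1}.$$

Because $\|U\|_{\rm HS}=1$,

$$\|UZ_j'(I-Q_j)\|_{\rm HS}\le\|Z_j'-Z_j\|_{\rm HS}+\|Z_j\|_{\rm HS}/\sqrt{k_j+1}.$$

Lemma 1 therefore gives

$$\mathbb E_0\|UZ_j'(I-Q_j)\|_{\rm HS}^2\lesssim\frac{\lambda_j^{-p}}n+\lambda_i^{\beta+p}\Big(\frac{\lambda_j}{\lambda_i}\Big)^{\beta/2},\qquad \mathbb E_0\|UZ_j'Q_j\|_{\rm HS}^2\lesssim\lambda_j^b+\frac{k_j+1}n.$$

Use Lemma 1(a), (6) and Minkowski's inequality, and sum the geometric series. This yields

$$\mathcal R(\check F,P,a\otimes a)\lesssim\varepsilon_n(b)+\varepsilon_n(b_2)+\frac{\log^2n}n+\mathbf 1_{\{b<b_2\}}\,n^{-(\beta+p)/(b_2+p)}.$$

By (13), the right side is $O(\varepsilon_n(b))$. ∎

## D. Proof of Theorem 4

We superpose the hard problems from Appendix B over all dyadic frequencies. Let $h_0,h_1,\dots$ be orthonormal in $\mathcal Y$. For $s\ge1$, put

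$$m_s=2^s,\qquad I_s=\{m_s+1,\dots,2m_s\},\qquad w_s=\frac1{2s^2},\qquad\rho_s^2=\frac{w_sB^2\mu_{2m_s}^\beta}{2m_s}.$$

Define $H(x)=\sum_s\rho_s\sum_{i\in I_s}e_i(x)h_i$. For a vector $L=\sum_{i\ge3}L_ih_i$ in $\mathcal Y$, let

$$F_L=H+\langle L,H\rangle h_0,\qquad a_L=\frac{h_0-L}{\sqrt{1+\|L\|^2}}.$$

Let $P_L$ have regression function $F_L$ and noise $\bar\sigma g\,h_0$, with $g\sim N(0,1)$. Then $\langle F_L,a_L\rangle=0$. If $\|L\|\le1$, then $\|F_L\|_\beta^2\le B^2\sum_sw_s\le B^2$, so $P_L\in\mathcal P$.

Draw independent $L_i\sim N(0,w_s/(25m_s))$ for $i\in I_s$. Then $\mathbb E\|L\|^2\le1/25$, so $\mathbb P(\|L\|\le1)\ge24/25$.

Fix $s$ and take $n_s=\lceil m_s^{(\beta+2p)/p}\rceil$. For $i\in I_s$, let $\hat\theta_i=\int\hat F_{n_s}e_i\,d\pi$, and define

$$\rho_s\hat u_i=\big(\langle\hat\theta_i,h_l\rangle\big)_{l\in I_s},\qquad\rho_s\hat v_i=\Big\langle\hat\theta_i,\ h_0-\sum_{l\notin I_s}L_lh_l\Big\rangle.$$

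Apply Lemma 3 to the row $(L_i)_{i\in I_s}$, with $r=1$, $k=m=m_s$, $\rho=\rho_s$ and $\tau^2=w_s/25$. The side information is $(L_l)_{l\notin I_s}$. Together with the observations of that lemma, it determines the sample from $P_L$. Thus the event $\mathcal B_s$ that both inequalities in (10) hold has joint probability at most $2/5$.

Now fix $L$ with $\|L\|\le1$. If the first inequality in (10) fails, the global loss is at least

$$m_s\rho_s^2/4\asymp w_s\,n_s^{-\beta/(\beta+2p)},$$

which is of larger order than $\varepsilon_{n_s}(\beta)$. If the second fails, the loss in direction $a_L$ is at least a constant times

$$\min\{w_s\rho_s^2,\ m_s/n_s\}\asymp\varepsilon_{n_s}(\beta+p)/\log^4n_s.$$

Suppose both risk bounds in the theorem held for every pair $(P_L,a_L)$ with $\|L\|\le1$. Markov's inequality would give $\mathbb P(\mathcal B_s\mid L)\to1$ for each such $L$. By Fatou's lemma, $\liminf_s\mathbb P(\mathcal B_s)\ge24/25$, contradicting $\mathbb P(\mathcal B_s)\le2/5$. ∎
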